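# Sharp Dimension Bounds for Minimal Tangency Sets in Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Tangency criteria for solution existence examine the feasible points that minimize the objective on their own sphere about a chosen center. For a polynomial on $\mathbb R^n$ and a generic center, the noncritical points of this kind lie on a curve. We determine how large the set can be for a problem with locally Lipschitz data and an arbitrary closed geometric constraint. After countably many level sets of the objective are removed, its Hausdorff dimension is, for almost every center, at most $3/2$ if $n=2$ and at most $2$ for all $n\ge3$. The same bounds hold if the Fritz John points are removed instead. They are attained by a quasiconvex $C^1$ function without critical points. The main tool is an incidence theorem for ordered families of point–hyperplane pairs.

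**Keywords** Tangency variety · Nonsmooth optimization · Generic center · Hausdorff dimension · Incidence

**Mathematics Subject Classification** 49J52 · 90C26 · 28A78

## 1 Introduction

The tangency variety of an optimization problem consists of the stationary points of the objective on concentric spheres. In polynomial optimization it decides whether the optimal value is finite and whether it is attained [8, 17]. It is also small. For a polynomial on $\mathbb R^n$ and a generic center $a$, the tangency variety minus the critical set is at most a curve [6, 8]. For a $C^\infty$ function $f$, the same holds for almost every $a$, by Sard's theorem applied to $(x,\lambda)\mapsto x-\lambda\nabla f(x)$.

Hung, Chuong and Anh [10] extended the tangency criteria to the problem

$$\inf_{x\in\mathbb R^n}\{f(x)\mid x\in\Omega,\ h_i(x)\le0,\ i=1,\dots,m\},\tag{P}$$

where $\Omega$ is closed and $f,h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ are locally Lipschitz. We keep these assumptions, take $n\ge2$, and suppose that the feasible set $S$ is non-empty.

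In this generality the tangency variety can be all of $\mathbb R^n$ for every center (Example 2.1). However, the proofs in [10] obtain their tangency points by minimizing over a sphere or over $S$. These points lie in $M_0$, where

$$M_a:=\{x\in S\mid f(x)\le f(x')\text{ for all }x'\in S\text{ with }\|x'-a\|=\|x-a\|\}.\tag{1.1}$$

We call $M_a$ the *minimal tangency set* with center $a$. Two questions arise:

- Does a generic center still make $M_a$ small when the data are nonsmooth?
- If so, is $M_a$ one-dimensional, as in the polynomial case?

The answers are yes and no, and the exact exponent is

$$D_n:=\min\Big\{2,\frac{n+1}2\Big\}.$$

Theorem 4.1 provides a countable set $V\subset\mathbb R$, independent of $a$, such that $\dim_H(M_a\setminus f^{-1}(V))\le D_n$ for almost every $a$. The bound also holds with the set of Fritz John points in place of $f^{-1}(V)$. No constraint qualification or definability is assumed. Thus, apart from countably many levels, the points used by the tangency method form a set of dimension at most two, however many variables there are. Theorem 5.1 shows that $D_n$ cannot be lowered, even for unconstrained quasiconvex $C^1$ problems.

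We know of no earlier bound on the dimension of $M_a$ for general Lipschitz data. The closest results belong to fractal geometry. Orponen and Rutar [16] proved that the visible part of a compact planar set has dimension at most $3/2$ in almost every direction, and Orponen [15] showed that this is sharp. Their setting corresponds to $n=2$, a linear objective, and parallel lines in place of circles. For visibility along lines in $\mathbb R^n$, the sharp bound is $n-1/2$ [9]. Our problem involves hypersurfaces and arbitrary objectives, and its exponent stops growing at $n=3$.

The proof follows the strategy of Cohen, Pohoata and Zakharov [4] for discretized point–line incidences in the plane. We take from them the anisotropic boxes, the two-parameter Frostman condition, and the use of direction stability (see also [5]) together with the high–low inequality, which goes back to [18, 7]. We need a version for hyperplanes in any dimension that gives exact incidences and respects the order defined by $f$. We prove it in full, selecting the scales by a short random walk argument.

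Section 2 collects preliminaries, and Sect. 3 proves the incidence theorem. The dimension bound and its sharpness are established in Sects. 4 and 5. Section 6 lists some remaining questions.

## 2 Preliminaries and Minimal Tangency Sets

We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin, $\dim_H$ for Hausdorff dimension, and $\mathbb Z_+:=\{0,1,\dots\}$. Countable sets may be finite or empty. The symbols $\partial$ and $N(\cdot;\Omega)$ denote the limiting subdifferential and normal cone. Both have closed graphs in our setting. For locally Lipschitz functions, $\partial$ is bounded by the local Lipschitz constant and satisfies $\partial(\psi_1+\psi_2)\subset\partial\psi_1+\partial\psi_2$; see [14].

**Definition 2.1** The *extended tangency variety* $\Lambda_a$ is the set of $x\in S$ for which there are $\lambda_0,\dots,\lambda_m\ge0$ and $\lambda\in\mathbb R$, not all zero, with

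$$0\in\lambda_0\partial f(x)+\sum_{i=1}^m\lambda_i\partial h_i(x)+\lambda(x-a)+N(x;\Omega),\qquad\lambda_ih_i(x)=0,\ i=1,\dots,m.$$

The set $\Sigma$ of *Fritz John points* is defined by requiring in addition that $\lambda=0$.

For $a=0$ this is the variety of [10]. We use the following known facts.

**Lemma 2.1** (See [14, Corollary 6.6]) *Every local minimizer of $f$ on $S$ belongs to $\Sigma$, and $M_a\subset\Lambda_a$ for every $a$.*

**Lemma 2.2** (See [13, Theorem 8.8] and [11, Sects. 14, 17, 18, 21])

(i) *If $B\subset\mathbb R^n$ is Borel and $\dim_HB>s$, then a compact subset of $B$ carries a probability measure that gives mass at most $Cr^s$ to every ball of radius $r$, for some $C$.*

(ii) *The Borel probability measures on $\mathbb R^k$ form a Polish space, on which $(a,\sigma)\mapsto\sigma(\{x\mid(a,x)\in B\})$ is Borel for every Borel set $B\subset\mathbb R^l\times\mathbb R^k$.*

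(iii) *Let $B$ be a Borel subset of a product of two Polish spaces. Its projection to the first factor is universally measurable, and is either countable or contains a Cantor set. On this projection, $B$ has a universally measurable selection.*

The next proposition shows that $M_a$ retains the information needed for questions of existence and compactness.

**Proposition 2.1** *The following statements hold for every $a\in\mathbb R^n$.*

(i) *$M_a$ contains all optimal solutions of (P), and $\inf_{M_a}f=\inf_Sf$.*

(ii) *A sublevel set $\{x\in S\mid f(x)\le v\}$ is compact if and only if its intersection with $M_a$ is bounded.*

*Moreover, the set $M:=\{(a,x)\mid x\in M_a\}$ is Borel.*

*Proof* Optimal solutions clearly satisfy (1.1). For each $x\in S$, compactness gives $x^*\in M_a$ with $\|x^*-a\|=\|x-a\|$ and $f(x^*)\le f(x)$. This proves (i) and (ii). The complement of $M$ in $\mathbb R^n\times S$ is a projection of the $\sigma$-compact set

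$$\{(a,x,x')\in\mathbb R^n\times S\times S\mid\|x'-a\|=\|x-a\|,\ f(x')<f(x)\}.$$

Hence $M$ is Borel. □

The following example explains the restrictions in our main theorem.

**Example 2.1** Let $\Omega=\mathbb R^n$ and $h_i\equiv-1$.

(a) If $f(x)=\|x\|$, then $M_0=\mathbb R^n$. So some centers must be excluded.

(b) If $f(x)=\max\{x_1,0\}$, then every $M_a$ contains a half-space. So some levels must be excluded.

(c) Let $f(x)=\psi(x_1)+\dots+\psi(x_n)$, where $\psi$ is Lipschitz and monotone on no interval. The local minimizers of $\psi$, and hence those of $f$, are dense. Since $\Sigma$ is closed, $\Lambda_a=\Sigma=\mathbb R^n$ for all $a$. So $M_a$ cannot be replaced by $\Lambda_a$.

## 3 An Ordered Incidence Theorem

Fix $d\ge1$. A *flag* $\omega=(y,z,p)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ represents the point $(y,z)$ together with the hyperplane of slope $p$ through it. The point of $\omega'=(y',z',p')$ lies on the hyperplane of $\omega$ exactly when

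$$\Delta(\omega',\omega):=z'-z-\langle p,y'-y\rangle$$

vanishes. For $0<u,w\le1$, we define the box

$$\mathcal B(\omega;u,w):=\{\omega'\mid\|y'-y\|_\infty\le u,\ \|p'-p\|_\infty\le w,\ |\Delta(\omega',\omega)|\le(d+1)uw\}.$$

The first lemma is a form of the high–low inequality. Its proof is a double large sieve argument in the manner of [3].

**Lemma 3.1** *Let $\nu$ be a Borel measure of mass at most one on $[0,1]^{2d+1}$. Let $\theta_1(\rho)$ and $\theta_2(\rho)$ be the suprema of the masses of balls of radius $\rho$ for the images of $\nu$ under $\omega\mapsto(y,z)$ and $\omega\mapsto(p,z-\langle p,y\rangle)$, respectively. Suppose that $\Gamma\ge1$, $0<\eta\le1$ and*

$$\theta_1(\rho)\theta_2(\rho)\le\Gamma^2\rho^{d+2+\eta}\quad\text{for }0<\rho\le1.$$

*If $A,B$ are Borel sets and $\Delta$ does not vanish on $A\times B$, then, for all $\delta>0$,*

$$(\nu\otimes\nu)\big((A\times B)\cap\{|\Delta|\le\delta\}\big)\le C\,\Gamma\,\delta^{1+\eta/2}\sqrt{\nu(A)\nu(B)},$$

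*where $C$ depends only on $d$ and $\eta$.*

*Proof* By inner regularity, we may take $A$ and $B$ compact. Let $\sigma_1$ and $\sigma_2$ be the images of $\nu|_A$ and $\nu|_B$ under the first and second maps, respectively. Write $\hat\sigma(\zeta)=\int e^{-i\langle\zeta,x\rangle}d\sigma(x)$. The identity

$$\int e^{-\|\zeta\|^2/T'^2}|\hat\sigma(\zeta)|^2d\zeta=C\,T'^{\,d+1}\iint e^{-T'^2\|x-x'\|^2/4}d\sigma(x)\,d\sigma(x')$$

shows that, for $0\le\sigma\le\sigma_k$ and $T'\ge T\ge1$,

$$\int_{\|\zeta\|\le T'}|\hat\sigma(\zeta)|^2d\zeta\le C\,T'^{\,d+1}\,\sigma_k(\mathbb R^{d+1})\,\theta_k(1/T).\tag{3.1}$$

Choose a real Schwartz function $\chi$ on $\mathbb R^d$ with compactly supported Fourier transform and $\chi\ge1$ on $[0,1]^d$. Put

$$d\sigma_3(p,c):=\chi(p)^{-1}d\sigma_2(p,c),\qquad u_\tau(p):=\chi(p)\hat\sigma_1(\tau p,-\tau).$$

By Fourier inversion,

$$H(\tau):=\int_{A\times B}e^{i\tau\Delta}\,d(\nu\otimes\nu)=\int u_\tau(p)e^{-i\tau c}d\sigma_3(p,c)=(2\pi)^{-d}\int\hat u_\tau(\xi)\hat\sigma_3(-\xi,\tau)\,d\xi.$$

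Let $T\ge1$ and $T\le|\tau|\le2T$. Then $\hat u_\tau$ is supported in a ball of radius $CT$ about the origin. Substitute $\xi=\tau p$, and apply (3.1) on dyadic shells using the rapid decay of $\chi$. This gives

$$\int_{T\le|\tau|\le2T}\|u_\tau\|_2^2\,d\tau\le C\,T^{-d}\,T^{d+1}\nu(A)\theta_1(1/T).$$

The Cauchy–Schwarz inequality, Plancherel's theorem and (3.1) for $\sigma_3\le\sigma_2$ now yield

$$\int_{T\le|\tau|\le2T}|H|\,d\tau\le C\,T^{(d+2)/2}\sqrt{\nu(A)\nu(B)\theta_1(1/T)\theta_2(1/T)}\le C\,\Gamma\,T^{-\eta/2}\sqrt{\nu(A)\nu(B)}.$$

We also have $|H|\le\nu(A)\nu(B)$. Hence $H$ is integrable, and the image of $\nu|_A\otimes\nu|_B$ under $\Delta$ has a continuous density $\varrho$ with

$$|\varrho(s)-\varrho(0)|\le C\int\min\{1,|s\tau|\}\,|H(\tau)|\,d\tau\le C\,\Gamma\,|s|^{\eta/2}\sqrt{\nu(A)\nu(B)}.$$

Since $|\Delta|$ is bounded away from zero on the compact set $A\times B$, we have $\varrho(0)=0$. Integration over $[-\delta,\delta]$ completes the proof. □

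The second lemma selects a pair of scales outside a sparse exceptional set. For $q=(i,j)\in\mathbb Z_+^2$, put $|q|:=i+j$, and let $e_1,e_2$ be the unit vectors.

**Lemma 3.2** *Given $\eta>0$ and $K,L\ge1$, there is an integer $N$ with the following property. Let $\Phi:\mathbb Z_+^2\to\mathbb R$ satisfy*

$$\Phi(0)\le L,\qquad\Phi(q)\ge\eta|q|-L\ \text{ for all }q,\qquad\Phi(q+e_k)\le\Phi(q)+L\ \text{ for }|q|<N,\ k=1,2.$$

*Let $J\subset\{q\mid|q|<N\}$ have at most $KN$ elements. Then there is $q\notin J$ with $|q|<N$ such that*

$$\Phi(q+se_1)+\Phi(q+se_2)\ge2\Phi(q)\quad\text{for all }s\in\mathbb Z_+.\tag{3.2}$$

*Proof* Suppose that the conclusion fails for some $N\ge2$. For $q\notin J$ with $|q|<N$, choose $s(q)\ge1$ violating (3.2). For $q\in J$, put $s(q):=1$.

Consider the random walk that starts at $0$ and moves from $q$ to $q+s(q)e_1$ or $q+s(q)e_2$ with equal probabilities. It stops at the first point $q^*$ with $|q^*|\ge N$. Let $\pi(q)$ be the probability that it visits $q$, and put

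$$w:=\mathbb E|q^*|\ge N,\qquad\Pi:=\sum_{|q|<N}\pi(q)^2.$$

On average, a step from outside $J$ decreases $\Phi$, and a step from $J$ increases it by at most $L$. Therefore

$$\eta w-L\le\mathbb E\Phi(q^*)\le L+L\sum_{q\in J}\pi(q)\le L+L\sqrt{KN\Pi}.\tag{3.3}$$

To estimate $\Pi$, let $r:=\lfloor\log_2N\rfloor$ and

$$\psi(Z):=\sum_{k=0}^{r-1}\min\{|Z|,2^k\}\in[0,N].$$

For integers $s\ge1$, we claim that

$$\psi(Z+s)+\psi(Z-s)-2\psi(Z)\ge\begin{cases}-10s&\text{for all }Z,\\2r&\text{for }Z=0.\end{cases}\tag{3.4}$$

The second bound is clear. For the first, the terms with $2^k\le2s$ contribute at least $-8s$ in total. A term with $2^k>2s$ contributes a nonnegative amount unless $\big||Z|-2^k\big|<s$. This happens for at most one such $k$, and that term contributes at least $-2s$.

Run two independent copies of the walk, with positions $(i,j)$ and $(i',j')$. Until both have stopped, move the copy with the smaller value of $|q|$, choosing the first copy in a tie. If both paths contain a point $q$ with $|q|<N$, then the two copies are at $q$ simultaneously before either leaves it. So the expected number of moves made while the copies coincide is $\Pi$.

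A move of length $s$ changes $Z:=(i-j)-(i'-j')$ by $\pm s$ with equal probabilities. The expected total length of all moves is $2w$. By (3.4), we get $N\ge r\Pi-10w$, and hence $\Pi\le11w/r$. Inserting this in (3.3) and dividing by $w$ gives

$$\eta\le\frac{2L}N+L\sqrt{\frac{11K}{\lfloor\log_2N\rfloor}},$$

which is false for large $N$. □

We can now prove the incidence theorem.

**Theorem 3.1** *Let $\mu$ be a Borel probability measure on a bounded Borel set $G$ of flags. Suppose that $\alpha,\beta>0$, $\alpha+\beta>d+2$ and*

$$\mu(\mathcal B(\omega;u,w))\le C_0u^\alpha w^\beta\quad\text{for all }\omega\in G,\ 0<u,w\le1.\tag{3.5}$$

*Let $g:G\to\mathbb R$ be a Borel function whose level sets are all $\mu$-null. Then there are $\omega,\omega'\in G$ with $g(\omega')<g(\omega)$ and $\Delta(\omega',\omega)=0$.*

*Proof* Assume that no such pair exists. Choose the following parameters, in this order:

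- a number $0<\eta\le\min\{1,\alpha,\beta\}$ with $\alpha+\beta\ge d+2+3\eta$;
- an integer $t$ with $t\eta>d+8$;
- the integer $N$ given by Lemma 3.2 for $\eta$, $L:=d+2$ and $K:=t(dt+2)$;
- an integer $N_1$ with $\eta N_1\ge LN+2$.

Finally, let $R\ge C_0$ be a large integer. The positive constants $C,c,c_0$ below do not depend on $R$.

*Step 1: Partitions.* Write $[x]_i:=R^{-i}\lfloor R^ix\rfloor$, coordinatewise. For $(i,j)\in\mathbb Z_+^2$, define the label

$$\ell_{i,j}(\omega):=\big([y]_i,\ [p]_j,\ [z-\langle[p]_j,y\rangle]_{i+j}\big).$$

Flags with the same label as $\omega$ lie in $\mathcal B(\omega;R^{-i},R^{-j})$. Thus (3.5) gives

$$\mu\{\ell_{i,j}=\ell_{i,j}(\omega)\}\le R^{1-\alpha i-\beta j}\quad\text{for }\omega\in G.\tag{3.6}$$

Let $\mathcal Q_{i,j}$ be the partition of $G$ by the values of all $\ell_{i',j'}$ with $i'\le i$ and $j'\le j$. These partitions are nested. Let $\mathcal Q_q(\omega)$ denote the cell containing $\omega$.

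Once $\ell_{i,j}$ is fixed, each of the coarser labels $\ell_{i',j'}$ takes at most $d+2$ values. Indeed, $z-\langle[p]_{j'},y\rangle$ then ranges in an interval of length $R^{-i-j}+dR^{-i-j'}$. Similarly, $\ell_{i+1,j}$ and $\ell_{i,j+1}$ take at most $CR^{d+1}$ values. Consequently, for $|q|\le N+N_1+t$:

(a) each level set of $\ell_q$ meets at most $C$ cells of $\mathcal Q_q$;

(b) each cell of $\mathcal Q_q$ contains at most $CR^{d+1}$ cells of $\mathcal Q_{q+e_k}$, $k=1,2$.

*Step 2: Scales for a typical flag.* For almost every $\omega$, all cells containing $\omega$ have positive measure. For these flags, put

$$F_\omega(q):=-\log_R\mu(\mathcal Q_q(\omega)),\qquad\gamma_\omega(i,j):=\mu\big(\{\omega'\mid[p']_{j+t}=[p]_{j+t}\}\ \big|\ \mathcal Q_{i,j}(\omega)\big).$$

Outside a set of measure $C/R$, the following inequalities hold for $|q|<N$, $k=1,2$, $i\le i'\le N+t$ and $j\le N$:

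$$F_\omega(0)\le1,\qquad F_\omega(q+e_k)\le F_\omega(q)+L,\tag{3.7}$$

$$\gamma_\omega(i,j)\ge R^{-dt-1},\qquad\gamma_\omega(i',j)\ge R^{-1}\gamma_\omega(i,j).\tag{3.8}$$

The first three follow by counting. The partition $\mathcal Q_0$ has at most $C$ cells, (b) holds, and $[p]_{j+t}$ takes at most $R^{dt}$ values on a cell of $\mathcal Q_{i,j}$. For the last one, consider cells $Q'\subset Q$ of $\mathcal Q_{i',j}$ and $\mathcal Q_{i,j}$. The level sets $U$ of $[p]_{j+t}$ with $\mu(U|Q')<R^{-1}\mu(U|Q)$ have total $\mu(\cdot|Q')$-measure at most $R^{-1}$.

For $\omega$ satisfying (3.7) and (3.8), let

$$J_\omega:=\{(i,j)\mid i+j<N,\ \gamma_\omega(i+t,j)>R^2\gamma_\omega(i,j)\}.$$

If $(i_1,j),(i_2,j)\in J_\omega$ and $i_2\ge i_1+t$, then $\gamma_\omega(i_2,j)>R\gamma_\omega(i_1,j)$ by (3.8). So, for each $j$, the set $J_\omega$ has at most $dt+2$ elements in each residue class of $i$ modulo $t$. Hence $\#J_\omega\le KN$.

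By (3.6) and (3.7), Lemma 3.2 applies to

$$\Phi(i,j):=F_\omega(i,j)-(\alpha-\eta)i-(\beta-\eta)j.$$

We obtain $q\notin J_\omega$ with $|q|<N$ and

$$F_\omega(q+se_1)+F_\omega(q+se_2)-2F_\omega(q)\ge(d+2+\eta)s\quad\text{for all }s\in\mathbb Z_+.\tag{3.9}$$

Take the first such $q$ in a fixed enumeration. The number of possible values of $q$ and of the integers

$$k_s:=\min\{\lfloor F_\omega(q+se_1)-F_\omega(q)\rfloor,\ (d+3)N_1\},\qquad0\le s<N_1,$$

is bounded independently of $R$. So they are all constant on a Borel set $E_0$ of such flags with $\mu(E_0)\ge c_0$. Choose $Q\in\mathcal Q_q$ with $\mu(E_0\cap Q)\ge c_0\mu(Q)>0$, and put

$$E:=E_0\cap Q,\qquad\mu_Q:=\mu(\cdot|Q),\qquad\nu:=\mu_Q|_E.$$

*Step 3: Rescaling.* Let $q=(i,j)$, and let $(y_0,p_0,z_0)$ be the value of $\ell_q$ on $Q$. The coordinates

$$\tilde y:=R^i(y-y_0),\qquad\tilde z:=R^{i+j}(z-\langle p_0,y\rangle-z_0),\qquad\tilde p:=R^j(p-p_0)$$

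map $Q$ into $[0,1]^{2d+1}$. The function $\Delta$ computed in these coordinates is $\tilde\Delta=R^{i+j}\Delta$. We verify the hypothesis of Lemma 3.1 for $\nu$ in these coordinates.

If $(\tilde y,\tilde z)$ stays in a ball of radius $R^{-s}$, then $\ell_{q+se_1}$ takes at most $C$ values. If $(\tilde p,\tilde z-\langle\tilde p,\tilde y\rangle)$ stays in such a ball, then $\ell_{q+se_2}$ takes at most $C$ values. To see the latter, note that once $[\tilde p]_s$ is fixed, $R^{i+j}(z-\langle[p]_{j+s},y\rangle)$ differs by a constant from

$$\tilde z-\langle\tilde p,\tilde y\rangle+\langle\tilde p-[\tilde p]_s,\tilde y\rangle.$$

For $s<N_1$, property (a), the definition of $k_s$ and (3.9) give

$$\theta_1(R^{-s})\le CR^{-k_s},\qquad\theta_2(R^{-s})\le CR^{k_s+1-(d+2+\eta)s}.$$

The second bound is trivial when $k_s=(d+3)N_1$. For $s\ge N_1$, we use (3.6) and the bound $\mu(Q)\ge R^{-1-LN}$ from (3.7) to get

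$$\theta_1(R^{-s})\theta_2(R^{-s})\le CR^{4+2LN-(\alpha+\beta)s}\le CR^{-(d+2+\eta)s}.$$

In both cases the product is at most $CR^{1-(d+2+\eta)s}$. By monotonicity in $\rho$, Lemma 3.1 applies with $\Gamma=CR^{(d+4)/2}$.

Put $\delta:=(4d+3)R^{-t}$ and

$$I(A,B):=(\nu\otimes\nu)\big((A\times B)\cap\{|\tilde\Delta|\le\delta\}\big).$$

Suppose that $A,B\subset E$ are Borel and that every value of $g$ on $A$ is smaller than every value on $B$. By our initial assumption, $\Delta$ does not vanish on $A\times B$. Therefore

$$I(A,B)\le\Theta\sqrt{\nu(A)\nu(B)},\qquad\Theta:=CR^{(d+4)/2-t-t\eta/2}.\tag{3.10}$$

*Step 4: An upper bound for ordered near-incidences.* Let $X_1,\dots,X_\kappa$ be the cells $X\subset Q$ of $\mathcal Q_{q+te_1}$ with $\nu(X)\ge\frac{c_0}2\mu_Q(X)>0$. Then $\sum_k\nu(X_k)\ge c_0/2$, and $\kappa\le CR^{(d+1)t}$ by (b).

Let $g_k$ be a median of $g$ for $\nu|_{X_k}$, and number the cells so that $g_1\le\dots\le g_\kappa$. Since $g$ has null level sets, each of

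$$A_k:=E\cap X_k\cap\{g<g_k\},\qquad B_k:=E\cap X_k\cap\{g>g_k\}$$

has measure $\nu(X_k)/2$.

For a block $\mathcal I$ of at most $2^r$ consecutive indices, we have

$$\sum_{k,l\in\mathcal I,\ k\le l}I(A_k,B_l)\le(r+1)\,\Theta\sum_{k\in\mathcal I}\nu(X_k).$$

For $r=0$ this follows from (3.10). For the induction step, split $\mathcal I$ into two halves. Then apply (3.10) to the union of the $A_k$ in the first half and the union of the $B_l$ in the second. It follows that

$$\sum_{k\le l}I(A_k,B_l)\le C(\log R)\,R^{(d+4)/2-t-t\eta/2}.\tag{3.11}$$

*Step 5: A lower bound.* Let $U$ run over the level sets of $[\tilde p]_t$ in $Q$ with $\mu_Q(U)>0$, and put $b_{k,U}:=\nu(B_k\cap U)$. If $b_{k,U}>0$, then $X_k\cap U$ contains a flag $\omega\in E$. Since $q\notin J_\omega$,

$$b_{k,U}\le\mu_Q(X_k\cap U)\le R^2\mu_Q(X_k)\mu_Q(U)\le CR^2\nu(A_k)\mu_Q(U).\tag{3.12}$$

Let $p_U$ be the value of $[\tilde p]_t$ on $U$, and let $(y_k,z_k)$ be the value of $([\tilde y]_t,[\tilde z]_t)$ on $X_k$. Write $k\sim_Ul$ if

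$$[z_k-\langle p_U,y_k\rangle]_t=[z_l-\langle p_U,y_l\rangle]_t.$$

This equivalence relation has at most $CR^t$ classes. If $k\sim_Ul$, then $|\tilde\Delta|\le\delta$ on $A_k\times(B_l\cap U)$. Using (3.12) and then the Cauchy–Schwarz inequality twice, we obtain

$$\begin{aligned}\sum_{k\le l}I(A_k,B_l)&\ge\sum_U\sum_{k\le l,\ k\sim_Ul}\nu(A_k)\,b_{l,U}\ \ge\ cR^{-2}\sum_U\frac1{\mu_Q(U)}\sum_{k\le l,\ k\sim_Ul}b_{k,U}b_{l,U}\\&\ge cR^{-2-t}\sum_U\frac{\big(\sum_kb_{k,U}\big)^2}{\mu_Q(U)}\ \ge\ cR^{-2-t}\Big(\sum_k\nu(B_k)\Big)^2\ \ge\ cR^{-2-t}.\end{aligned}$$

Since $t\eta>d+8$, this contradicts (3.11) for large $R$. □

## 4 Dimension of the Minimal Tangency Sets

We apply Theorem 3.1 by lifting spheres in $\mathbb R^n$ to hyperplanes in $\mathbb R^{n+1}$. A center that is spread out like Lebesgue measure supplies $n$ of the $n+2$ dimensions required there. This is why the resulting bound does not grow with $n$.

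**Theorem 4.1** *For the problem (P), there is a countable set $V\subset\mathbb R$ such that the following statements hold for Lebesgue almost every $a\in\mathbb R^n$.*

(i) *$\dim_H\big(M_a\setminus f^{-1}(V)\big)\le D_n$.*

(ii) *The set $\big(M_a\cap f^{-1}(V)\big)\setminus\Sigma$ is countable. In particular, $\dim_H(M_a\setminus\Sigma)\le D_n$.*

*Proof* (i) For $s>D_n$ and an integer $k\ge1$, let $\mathcal F_{s,k}$ be the set of Borel probability measures $\mu$ concentrated on $M\cap(\mathbb B_k\times\mathbb B_k)$ such that

$$\mu(U\times U')\le k\,r^n\,r'^{\,s}\tag{4.1}$$

for all open balls $U,U'\subset\mathbb R^n$ of radii $r,r'$. Condition (4.1) is closed under weak convergence. So $\mathcal F_{s,k}$ is Borel by Proposition 2.1 and Lemma 2.2(ii). It is also stable under averaging. The union $\mathcal F_s:=\bigcup_k\mathcal F_{s,k}$ is stable under conditioning on Borel sets of positive measure.

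*Step 1: Every $\mu\in\mathcal F_s$ gives positive mass to some set $\{(a,x)\mid f(x)=v\}$.*

Suppose not. By (4.1), the diagonal $\{x=a\}$ is $\mu$-null. After conditioning, we may therefore assume that $\mu$ is concentrated on a bounded Borel subset of $M$ on which $\|x-a\|\ge\varepsilon>0$. Identify $(a,x)$ with the flag

$$\omega=\big(x,\tfrac12\|x\|^2,a\big),\qquad d=n.$$

If $\omega'$ corresponds to $(a',x')$, then

$$\Delta(\omega',\omega)=\tfrac12\big(\|x'-a\|^2-\|x-a\|^2\big).\tag{4.2}$$

On $\mathcal B(\omega;u,w)$, the points $a'$ and $x'$ stay in balls of radii $Cw$ and $Cu$. Hence $\mu(\mathcal B(\omega;u,w))\le Cu^sw^n$. If $n\ge3$, then $s>2$, and (3.5) holds with $\alpha+\beta=s+n>d+2$.

If $n=2$, then (4.2) also confines $x'$ to the $Cuw$-neighborhood of a circular arc of length at most $Cu$. This neighborhood is covered by $C/w$ balls of radius $uw$, so

$$\mu(\mathcal B(\omega;u,w))\le Cw^2\,w^{-1}(uw)^s=Cu^sw^{s+1}.$$

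Here $\alpha+\beta=2s+1>4=d+2$, because $s>3/2$.

In both cases, Theorem 3.1 applies with $g(\omega):=f(x)$. It gives $(a,x),(a',x')\in M$ with $\|x'-a\|=\|x-a\|$ and $f(x')<f(x)$. This contradicts $x\in M_a$.

*Step 2: The exceptional levels.* Let $V_{s,k}$ be the projection to $\mathbb R$ of the Borel set

$$\Big\{(v,\mu)\in\mathbb R\times\mathcal F_{s,k}\ \Big|\ \int\min\{1,|f(x)-v|\}\,d\mu(a,x)=0\Big\}.$$

Suppose that $V_{s,k}$ is uncountable. By Lemma 2.2(iii), it carries a non-atomic probability measure $\pi$, and there is a measurable selection $v\mapsto\mu_v$. Then $\int\mu_v\,d\pi(v)$ belongs to $\mathcal F_{s,k}$, and $f(x)$ has distribution $\pi$ under it. This contradicts Step 1.

Hence the union $V$ of the sets $V_{s,k}$, over all $k$ and all rational $s>D_n$, is countable.

*Step 3: The dimension bound.* Put $M'_a:=M_a\setminus f^{-1}(V)$. If (i) fails, then there is a rational $s>D_n$ such that $\dim_HM'_a>s$ on a set of centers of positive outer measure.

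For $k\ge1$, consider the pairs $(a,\sigma)$ such that $a\in\mathbb B_k$ and $\sigma$ is a probability measure on $M'_a\cap\mathbb B_k$ giving mass at most $kr^s$ to every open ball of radius $r$. These pairs form a Borel set. By Lemma 2.2(i) and (iii), for some $k$ its projection contains a Borel set $A$ of positive Lebesgue measure $|A|$, on which there is a measurable selection $a\mapsto\sigma_a$. The measure

$$\mu:=\frac1{|A|}\int_A\delta_a\otimes\sigma_a\,da$$

belongs to $\mathcal F_s$, and $f(x)\notin V$ for $\mu$-almost every $(a,x)$. By Step 1, $\mu$ gives positive mass to $\{f(x)=v\}$ for some $v$, which cannot lie in $V$. Conditioning on this set shows that $v\in V$, a contradiction.

(ii) We first show that sublevel sets contain connected sets of definite descent near any $x\in S\setminus\Sigma$.

There is $\kappa>0$ such that no function $f+\kappa\|\cdot-y\|$, $y\in\mathbb R^n$, has a local minimizer on $S$ within distance $2\kappa$ of $x$. Otherwise, apply Lemma 2.1 and the sum rule to such minimizers with $\kappa\to0$. Normalizing the multipliers and passing to the limit would give $x\in\Sigma$.

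For $y\in S$ with $\|y-x\|<\kappa$, consider the compact sets

$$Y:=\{y'\in S\mid\|y'-y\|\le\kappa,\ f(y')\le f(y)\},\qquad Y_0:=Y\cap\{f\le f(y)-\kappa^2\}.$$

We claim that the connected component of $y$ in $Y$ meets $Y_0$. If not, some relatively open and closed set $Y'\subset Y$ contains $y$ and misses $Y_0$. Let $y^*$ minimize $f+\kappa\|\cdot-y\|$ on $Y'$. The minimum is at most $f(y)$ and $y^*\notin Y_0$, so $\|y^*-y\|<\kappa$. Every point of $S$ near $y^*$ either belongs to $Y'$ or has $f>f(y)$. Thus $y^*$ is a local minimizer on $S$, contrary to the choice of $\kappa$.

For $v\in V$ and an open ball $U$ with rational center and radius, let $E_{v,U}$ be the closure of the union of all connected subsets of $S\cap\{f<v\}$ that meet $U$.

Now let $x\in M_a\setminus\Sigma$ with $f(x)=v\in V$. Since $x$ is not a local minimizer, there are $y_k\in S$ with $y_k\to x$ and $f(y_k)<v$. By the claim, for large $k$ a connected subset of $S\cap\{f<v\}$ joins $y_k$ to a point $z_k$ with $\|z_k-y_k\|\le\kappa$ and $f(z_k)\le v-\kappa^2$. Along a subsequence, $z_k\to z\in S\cap\{f<v\}$.

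The sphere about $a$ through $x$ misses $S\cap\{f<v\}$. So we can choose a rational ball $U\ni z$ disjoint from this sphere. Then $x\in E_{v,U}$, and $E_{v,U}$ lies in the closure of the side of the sphere that contains $U$. Hence $x$ is a nearest or a farthest point from $a$ in $E_{v,U}$.

For almost every $a$, a closed set has at most one nearest point and at most one farthest point. This follows from Rademacher's theorem, applied to the distance function and, for bounded sets, to the farthest distance function. There are only countably many sets $E_{v,U}$, so (ii) follows. □

**Remark 4.1** The proof of (i) uses only that $S$ is closed and $f$ is continuous. Its bound $2$ does not use the form of the lift either. Thus, for any continuous $\rho:\mathbb R^n\to\mathbb R$, statement (i) holds with the bound $2$ when the spheres in (1.1) are replaced by the level sets of $\rho-\langle a,\cdot\rangle$. The choice $\rho=0$ covers minimization over parallel hyperplanes.

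## 5 Sharpness of the Dimension Bound

Bolte and Pauwels [2] showed that the regularization path of a smooth convex function can have infinite length. We now construct a quasiconvex function whose minimal tangency sets contain arcs of dimension arbitrarily close to $D_n$. We use lacunary sums of Besicovitch–Ursell type [1]. Their parabolic scaling is also that of the surfaces of Euclidean dimension $5/2$ in the Heisenberg group constructed in [12].

Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ and $r:=\min\{n-1,2\}$. Let $\phi$ be the $1$-periodic function with $\phi(0)=0$ and $\phi'(\tau)=\operatorname{dist}(\tau,\mathbb Z)-\frac14$. For each integer $b\ge13$, define

$$W_b(t,y):=\sum_{k=0}^\infty\sum_{j=1}^r2^{-k}b^{-2k}\,\phi\big(b^ky_j+b^{2k+j-1}t\big).$$

This function is $C^1$ and bounded, with bounded gradient. Moreover, $\nabla_yW_b$ is Lipschitz in $y$, uniformly in $t$.

**Lemma 5.1** *Let $y,v\in\mathbb R^{n-1}$, let $0\le N_0\le N$ be integers, and let $I$ be an interval of length $b^{-2N_0}$. Then the set*

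$$T:=\{t\in I\mid\|\nabla_yW_b(t,y)-v\|_\infty\le(2b)^{-N}\}$$

*has Lebesgue measure at most $b^{-2N_0}(12/b)^{r(N-N_0)}$.*

*Proof* For $j\le r$ and $k<N$, consider the partial sum of $\partial_{y_j}W_b$ given by

$$G_{j,k}(t):=\sum_{l=0}^k(2b)^{-l}\phi'\big(b^ly_j+b^{2l+j-1}t\big).$$

On $T$ we have $|G_{j,k}-v_j|\le2(2b)^{-k-1}$.

An interval of length $b^{-(2k+j-1)}$ splits into at most three pieces on which the last term of $G_{j,k}$ is affine, with slope $\pm(b/2)^kb^{j-1}$. The sum of the earlier terms has Lipschitz constant at most $\frac12(b/2)^kb^{j-1}$. So $T$ meets each piece in a set of diameter at most $4b^{-(2k+j)}$.

Thus a cover of $T$ by intervals of length $b^{-(2k+j-1)}$ can be replaced by a cover by intervals of length $b^{-(2k+j)}$, while the total length is multiplied by at most $12/b$. Do this successively for $k=N_0,\dots,N-1$ and, within each $k$, for $j=1,\dots,r$. When $r=1$, divide each interval into $b$ equal parts before increasing $k$. This gives the stated bound. □

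**Theorem 5.1** *For each $n\ge2$, there is a positive quasiconvex $C^1$ function $f:\mathbb R^n\to\mathbb R$ without critical points such that, with $S=\mathbb R^n$,*

$$\dim_H\big(M_a\setminus(f^{-1}(V)\cup\mathbb B_R)\big)\ge D_n$$

*for every $a\in\mathbb R^n$, every $R>0$ and every countable set $V\subset\mathbb R$.*

*Proof* Let $\chi$ be a smooth function supported in $(-1,2)$ and equal to $1$ on $[0,1]$. Put

$$W(t,y):=\sum_{b\ge13}\varepsilon_b\,\chi(t+3b)\,W_b(t,y),\qquad g(t,y):=-t+\tfrac12\|y\|^2+W(t,y).$$

The terms of $W$ have disjoint supports. Choose $\varepsilon_b>0$ so small that $|\partial_tW|\le\frac12$ and $\nabla_yW$ is $\frac12$-Lipschitz in $y$. Then $g$ is $C^1$ and convex in $y$, and $-\frac32\le\partial_tg\le-\frac12$.

The equation $z=g(t,y)$ therefore defines a $C^1$ function $t=\varphi(y,z)$ on $\mathbb R^n$ with $\partial_z\varphi\ne0$. Its sublevel sets

$$K_t:=\{\varphi\le t\}=\{(y,z)\mid z\ge g(t,y)\}$$

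are convex. We take $f:=e^\varphi$.

Fix $a=(a',a_n)$. For $t<\varphi(a)$, let $x(t)=(y(t),z(t))$ be the projection of $a$ onto $K_t$. Then $\varphi(x(t))=t$. Also $x(t)\in M_a$, since a point of the same sphere with $\varphi<t$ would be an interior point of $K_t$.

The distance from $a$ to $K_t$ is continuous in $t$, by the bound on $\partial_tg$. Since the projection is unique, $x(\cdot)$ is continuous. The optimality condition for the projection gives

$$z(t)>a_n,\qquad\nabla_yg(t,y(t))=\frac{a'-y(t)}{z(t)-a_n}.$$

Let $b$ be so large that $I_b:=[-3b,-3b+1]$ lies below $\varphi(a)$. On $I_b$, the last identity reads

$$\nabla_yW_b(t,y(t))=\Psi(x(t)),\qquad\Psi(y,z):=\frac1{\varepsilon_b}\Big(\frac{a'-y}{z-a_n}-y\Big).$$

Both $\Psi$ and $\varphi$ are Lipschitz on the compact arc $x(I_b)$, and $\nabla_yW_b$ is Lipschitz in $y$. Hence there is $c>0$ with the following property. If $t,t_0\in I_b$, $N\ge0$ and $\|x(t)-x(t_0)\|\le c(2b)^{-N}$, then

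$$|t-t_0|\le\tfrac12b^{-N},\qquad\|\nabla_yW_b(t,y(t_0))-\Psi(x(t_0))\|_\infty\le(2b)^{-N}.$$

Let $\sigma$ be the image of Lebesgue measure on $I_b$ under $x(\cdot)$, and let $N$ be an even integer. Apply Lemma 5.1 with $N_0=0$ if $n\ge3$, and with $N_0=N/2$ if $n=2$. In both cases,

$$\sigma\{x\mid\|x-x(t_0)\|\le c(2b)^{-N}\}\le(12/b)^{D_nN}.$$

By the mass distribution principle,

$$\dim_Hx(I_b)\ge D_n\,\frac{\log(b/12)}{\log(2b)},$$

and the right-hand side tends to $D_n$ as $b\to\infty$.

The arc $x(I_b)$ meets each level set of $f$ at most once. For large $b$ it misses $\mathbb B_R$, because $\varphi\le-3b+1$ on it. This proves the theorem. □

For this function $\Sigma$ is empty. Theorems 4.1 and 5.1 therefore give $\dim_HM_a=D_n$ for almost every center, and neither bound in Theorem 4.1 can be improved.

## 6 Conclusions

For a locally Lipschitz problem and almost every center, the minimizers on concentric spheres form a set of Hausdorff dimension at most $\min\{2,(n+1)/2\}$, once countably many levels or the Fritz John points are removed. This exponent is optimal already for quasiconvex $C^1$ objectives, and passing to large spheres does not reduce it.

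We have not determined the sharp exponent for objectives with Hölder continuous gradient, which lie between our example and the smooth case. Nor have we estimated the dimension of the set of exceptional centers in Theorem 4.1.

## References

1. Besicovitch, A.S., Ursell, H.D.: Sets of fractional dimensions (V): on dimensional numbers of some continuous curves. J. Lond. Math. Soc. **12**, 18–25 (1937)
2. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
3. Bombieri, E., Iwaniec, H.: On the order of $\zeta(1/2+it)$. Ann. Sc. Norm. Super. Pisa Cl. Sci. **13**, 449–472 (1986)
4. Cohen, A., Pohoata, C., Zakharov, D.: Lower bounds for incidences (2024). arXiv:2409.07658
5. Dąbrowski, D., Goering, M., Orponen, T.: On the dimension of $s$-Nikodým sets. Preprint (2024)
6. Dias, L.R.G., Tibăr, M.: Detecting bifurcation values at infinity of real polynomials. Math. Z. **279**, 311–319 (2015)
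7. Guth, L., Solomon, N., Wang, H.: Incidence estimates for well spaced tubes. Geom. Funct. Anal. **29**, 1844–1863 (2019)
8. Hà, H.V., Phạm, T.S.: Global optimization of polynomials using the truncated tangency variety and sums of squares. SIAM J. Optim. **19**, 941–951 (2008)
9. He, Y., Jian, C., Liang, Y.: Visibility problem in higher dimensions (2026). arXiv:2609.35388
10. Hung, N.C., Chuong, T.D., Anh, N.L.H.: Solution existence and compactness analysis for nonsmooth optimization problems. J. Optim. Theory Appl. **205**, 18 (2025)
11. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
12. Kirchheim, B., Serra Cassano, F.: Rectifiability and parameterization of intrinsic regular surfaces in the Heisenberg group. Ann. Sc. Norm. Super. Pisa Cl. Sci. **3**, 871–896 (2004)
13. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
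14. Mordukhovich, B.S.: Variational Analysis and Applications. Springer, New York (2018)
15. Orponen, T.: Planar sets with large visible parts (2026). arXiv:2606.29839
16. Orponen, T., Rutar, A.: Visibility problem in the plane (2026). arXiv:2606.06965
17. Phạm, T.S.: Tangencies and polynomial optimization. Math. Program. **199**, 1239–1272 (2023)
18. Roth, K.F.: On a problem of Heilbronn, II. Proc. Lond. Math. Soc. **25**, 193–212 (1972)
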